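\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\begin{document}

\begin{center}
{\Large\bf A short proof of Wilks' theorem for jackknife\\ empirical likelihood in complex surveys}
\vskip 3mm
Claude. Autonomous unpublished manuscript
\end{center}
\vskip 3mm

\noindent{\bf Abstract}\quad
We give a short proof of the chi-square limits stated by Shang and Chen for jackknife pseudo-empirical likelihood ratios. The linear regression weights bound the log-likelihood ratio statistic from above, their reflection about the survey weights bounds it from below, and one inequality for the logarithm evaluates both bounds. No Lagrange multiplier has to be constructed, bounded or expanded. The same argument covers design weights, auxiliary information and calibration weights. The original proofs use consistency and asymptotic normality of weighted sample moments without listing them as hypotheses. We state these as conditions, and show by counterexamples that they cannot be omitted.

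\vskip 2mm
\noindent{\bf Mathematics Subject Classification}\quad 62D05, 62G20

\section{Introduction}

Empirical likelihood, due to Owen (1988, 1990) \cite{O88,O90}, produces confidence intervals without a parametric model. Their calibration rests on a version of Wilks' theorem: the log-likelihood ratio statistic has a chi-square limit.

For finite populations, the method goes back to Hartley and Rao (1968) \cite{HR}. Chen and Sitter (1999) \cite{CS} accommodated unequal inclusion probabilities by weighting the log-likelihood, and Wu and Rao (2006) \cite{WR} obtained Wilks' theorem for a mean after a design effect correction. Jing et al.\ (2009) \cite{JYZ} handled U-statistics of independent data through their jackknife pseudo-values. Shang and Chen (2023) \cite{SC} combined these constructions and stated three chi-square limits.

The proofs in \cite{SC} follow Owen's route. One represents the maximizer by a Lagrange multiplier, bounds the multiplier, expands it, and inserts the expansion into a Taylor series. Hjort et al.\ (2009) \cite{HMV} instead localize and approximate the concave dual criterion, and Peng and Schick (2013) \cite{PS} put the multiplier argument into deterministic form. Duchi et al.\ (2021) \cite{DGN} work directly with the weights. The closest work to ours is Namkoong (2026) \cite[Lemma 1]{Nam}, which treats equal weights and general divergences. It combines a linear tilt of the weights, used as a feasible point, with a local analysis of the conjugate problem by the inverse function theorem. The tilt itself is classical: it gives the Euclidean likelihood weights of Owen (1991) \cite{O91} and the regression weights of survey sampling; see Deville and S\"arndal (1992) \cite{DS}.

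In this article we also pair this feasible point with a dual bound, and we claim no novelty for that plan. The simplification is that, for the logarithm, the dual bound is obtained by changing the sign of the tilt. It therefore needs no analysis of its own. A single estimate gives both sides of a finite-sample inequality that holds for all positive weights and in every dimension, and the three limits follow by substitution.

The theorems of \cite{SC} are false under their listed conditions alone (Example \ref{ex1}). Their proofs also use a central limit theorem and the consistency of weighted second moments. We prove the theorems from these same inputs, stated as hypotheses, and ask for nothing that the original proofs do not use.

Section 2 defines the statistics and states the inequality. Section 3 gives the limit theorems, Section 4 examines their conditions, and Section 5 concludes. All proofs are in the Appendix.

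\section{Methodology}

A sample $s$ of fixed size $n$ is drawn from $N$ units with inclusion probabilities $\pi_i>0$. Unit $i$ carries a response $y_i$ and an auxiliary vector $x_i$ of fixed dimension, whose population mean $\bar X$ is known. Limits are taken along a sequence of populations with $n,N\to\infty$. Stochastic orders and the variance $V_p$ refer to the design.

Let $T_n$ be the average of a kernel $h$ of fixed degree $m<n$ over all $m$-subsets of $s$, and let $\theta$ be the parameter it estimates. If $T_{n-1}^{(-i)}$ is the same average over $s\setminus\{i\}$, the pseudo-values are
\[
\hat V_i=nT_n-(n-1)T_{n-1}^{(-i)},\qquad i\in s .
\]
Unmarked sums and maxima run over $i\in s$.

\subsection{Likelihood ratios with design and calibration weights}

Given weights $\omega_i>0$ with $\sum\omega_i=1$ and vectors $u_i$, call $p$ \emph{feasible} if $p_i>0$, $\sum p_i=1$ and $\sum p_iu_i=0$. Put
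\[
D(u)=\inf_{p\ \mathrm{feasible}}\ 2\sum\omega_i\log\frac{\omega_i}{p_i},
\qquad \inf\emptyset=\infty .
\]
The pseudo-empirical log-likelihood with scale $n^*$ is $n^*\sum\omega_i\log p_i$. Among probability vectors it is largest at $p=\omega$, so the three ratio statistics of \cite{SC} take the following form.

\medskip
\noindent(a) \emph{Design weights.} Let $d_i=1/\pi_i$, $\omega_i=\tilde d_i=d_i/\sum_{j\in s}d_j$ and $\hat V_H=\sum\tilde d_i\hat V_i$. Then
\[
\hat r_{JEL}(\theta)=n^*D(\hat V-\theta),\qquad n^*=S_V^2/V_p(\hat V_H).
\]

\noindent(b) \emph{Design weights and auxiliary information.} Let $\omega_i=\tilde d_i$, $z_i=x_i-\bar X$ and $\hat V_{GR}=\sum\tilde d_i(\hat V_i-B'z_i)$. Then
\[
\tilde r_{JEL}(\theta)=n^*\{D(z,\hat V-\theta)-D(z)\},\qquad n^*=S_r^2/V_p(\hat V_{GR}),
\]
where the first term imposes both constraints. The statistic is $\infty$ if they cannot be met.

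\medskip
\noindent(c) \emph{Calibration weights.} For calibration weights $w_i>0$, let $\omega_i=\tilde w_i=w_i/\sum_{j\in s}w_j$ and $\hat V_w=\sum\tilde w_i\hat V_i$. Then
\[
\breve r_{JEL}(\theta)=n^*D(\hat V-\theta),
\]
where $n^*$ is $S_V^2/V_p(\hat V_{GR})$ or a positive estimate of it.

\medskip
In \cite{SC}, $S_V^2$ is the population variance of the pseudo-values, $B$ is their regression coefficient on $x$, and $S_r^2$ is the residual variance. We use only the properties of these quantities listed in Section 3, so estimates may be substituted for them.

\subsection{Regression weights and their reflection}

Write $\bar u=\sum\omega_iu_i$ and $S=\sum\omega_i(u_i-\bar u)(u_i-\bar u)'$. When $S$ is nonsingular, define
\[
Q=\bar u'S^{-1}\bar u,\qquad a_i=\bar u'S^{-1}(\bar u-u_i),\qquad \delta=\max|a_i| .
\]
The regression weights are $\omega_i(1+a_i)$, and their reflection about $\omega_i$ is $\omega_i(1-a_i)$. Together they give the following bound.

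\begin{lem}\label{lem}
If $S$ is nonsingular and $\delta<1$, then a feasible $p$ exists and
\[
|D(u)-Q|\le\frac{\delta}{1-\delta}\,Q .
\]
\end{lem}

\section{Main results}

Each theorem says that a ratio statistic is asymptotically the square of a standardized estimator $Z$. The statistic therefore converges to $\chi_1^2$ if and only if $Z^2$ does. Labels (C1)--(C4) are those of \cite{SC}, and labels (M1)--(M3) mark the moment conditions used in its proofs.

\subsection{The limit without auxiliary information}

We assume the following.

\medskip
\noindent{\bf (C1)}\quad $\max_{i_1,\dots,i_m\in s}|h(y_{i_1},\dots,y_{i_m})|=o_p(n^{1/2})$.

\medskip
\noindent{\bf (M1)}\quad $\hat V_H-\theta=O_p(n^{-1/2})$, \ $\sum\tilde d_i(\hat V_i-\theta)^2=S_V^2+o_p(1)$ \ and \ $S_V^{-2}=O_p(1)$.

\begin{thm}\label{thm1}
Let $Z=(\hat V_H-\theta)/V_p(\hat V_H)^{1/2}$. If {\rm(C1)} and {\rm(M1)} hold, then
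\[
\hat r_{JEL}(\theta)=\{1+o_p(1)\}Z^2 .
\]
In particular, $\hat r_{JEL}(\theta)\to\chi_1^2$ in distribution when $Z$ is asymptotically standard normal.
\end{thm}

In \cite{SC}, (C1) is printed with the more restrictive exponent $-1/2$. The proof there needs only $1/2$, which is the exponent in the companion paper \cite{SCb}. That proof writes $\bar V$ where the constraint has $\theta$. It takes the rate in (M1) and the normality of $Z$ from H\'ajek (1960, 1964) \cite{H60,H64}, asserts the second part of (M1), and uses the third to bound the multiplier. Its condition (C2), that $N^{-1}\sum d_i=1+O_p(n^{-1/2})$, serves only to pass from the Horvitz--Thompson estimator to $\hat V_H$, so we do not need it separately. Hypotheses like ours are customary; compare \cite[Assumption 1]{ZRW} and \cite[Assumption A]{Nam}.

\subsection{The limits with auxiliary information}

In case (b), let $e_i=\hat V_i-\theta-B'z_i$ and $u_i=(z_i',e_i)'$. Let $\Gamma=\mathrm{diag}(\Gamma_x,S_r^2)$, where $\Gamma_x$ is the population covariance matrix of $x$. We assume the following.

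\medskip
\noindent{\bf (C3)}\quad $\max\|x_i\|=o_p(n^{1/2})$.

\medskip
\noindent{\bf (M2)}\quad $\sum\tilde d_iu_i=O_p(n^{-1/2})$, \ $\sum\tilde d_iu_iu_i'=\Gamma+o_p(1)$, \ and $\Gamma^{-1}$, $B$ and $n^*/n$ are $O_p(1)$.

\begin{thm}\label{thm2}
Let $Z=(\hat V_{GR}-\theta)/V_p(\hat V_{GR})^{1/2}$. If {\rm(C1)}, {\rm(C3)} and {\rm(M2)} hold, then
\[
\tilde r_{JEL}(\theta)=Z^2+o_p(1).
\]
In particular, $\tilde r_{JEL}(\theta)\to\chi_1^2$ in distribution when $Z$ is asymptotically standard normal.
\end{thm}

The proof in \cite{SC} invokes the asymptotic normality of the weighted means and the block diagonal limit $\Gamma$. It uses the three bounds in (M2) tacitly: the first to bound the multipliers, the second to control $\max|e_i|$, and the third to pass from expansions scaled by $n$ to a statistic scaled by $n^*$.

For case (c) we need the analogue of (M1).

\medskip
\noindent{\bf (M3)}\quad Condition (M1) holds with $\tilde w_i$ and $\hat V_w$ in place of $\tilde d_i$ and $\hat V_H$.

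\begin{thm}\label{thm3}
Let $Z=\sqrt{n^*}\,(\hat V_w-\theta)/S_V$. If {\rm(C1)} and {\rm(M3)} hold, then
\[
\breve r_{JEL}(\theta)=\{1+o_p(1)\}Z^2 .
\]
In particular, $\breve r_{JEL}(\theta)\to\chi_1^2$ in distribution when $Z$ is asymptotically standard normal.
\end{thm}

The proof in \cite{SC} treats $S_V^2/n^*$ as the variance of $\hat V_w$, so this $Z$ is again the variable that it takes to be asymptotically standard normal. Its condition (C4) is (C2) for the weights $w_i$ and plays the same role.

\section{Examples}

The first two examples show that neither the normality nor the consistency of the second moment can be omitted. In both, $m=1$ and $h(y)=y$, so that $\hat V_i=y_i$, and $T_n$ is unbiased for the population mean $\theta=0$.

\begin{ex}\label{ex1}
Let $4$ divide $n$ and let $N=2n$. The sample is the first or the second half of the population, each with probability $1/2$. Put $y_i=(-1)^i+n^{-1/2}$ on the first half and $y_i=(-1)^i-n^{-1/2}$ on the second. Let $x_i$ repeat the pattern $1,1,-1,-1$, so that $B=0$ and the weights $w_i=d_i=2$ are calibrated. Conditions (C1)--(C4) and (M1)--(M3) all hold. But each ratio statistic takes at most two values, so none converges to $\chi_1^2$. Dividing every $y_i$ by $n$ leaves the statistics unchanged and meets (C1) even with exponent $-1/2$. Thus (C1)--(C4) alone imply none of the three limits, under either reading of (C1).
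\end{ex}

\begin{ex}\label{ex2}
Let $4$ divide $n$ and let $N=2n^3$. The first half of the population consists of clusters of four units, with $y=1$ on half of the clusters and $y=-1$ on the rest. In the second half, the values $y=2$ and $y=-2$ are equally frequent. A fair coin chooses between a simple random sample of $n/4$ clusters from the first half and one of $n$ units from the second. All $\pi_i$ are equal.

Given the coin, $\sqrt n\,\hat V_H$ has mean zero and variance tending to $4$. It is asymptotically normal, because sampling with replacement would produce a repetition with probability $O(1/n)$. Hence $Z\to N(0,1)$. However, $S_V^2\to5/2$, while $\sum\tilde d_iy_i^2$ equals $1$ or $4$ according to the coin. Here $\delta=O_p(n^{-1/2})$, so by Lemma \ref{lem} the statistic $\hat r_{JEL}(0)$ converges to the equal mixture of $\frac52\chi_1^2$ and $\frac58\chi_1^2$. This law has mean $25/16$ and is not $\chi_1^2$.
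\end{ex}

When $m=1$ the pseudo-values are fixed characteristics of the units, as in the classical theory of \cite{H60,H64}. When $m\ge2$ they depend on the whole sample, and the conditions must be checked for the kernel and design at hand.

\begin{ex}\label{ex3}
Let $h(y_1,y_2)=(y_1-y_2)^2/2$, let the $y_i$ be uniformly bounded, and let $\theta$ be their population variance. Write $\bar Y$, $\bar y$ and $\bar y_H$ for the population mean, the unweighted sample mean and $\sum\tilde d_iy_i$, and put $g_i=(y_i-\bar Y)^2$. Direct calculation gives $\hat V_i=\{n(y_i-\bar y)^2-T_n\}/(n-2)$, whence
\[
\hat V_H=\sum\tilde d_ig_i-2(\bar y-\bar Y)(\bar y_H-\bar Y)+(\bar y-\bar Y)^2+O(n^{-1}).
\]
Suppose that $\bar y_H-\bar Y$ and $\sum\tilde d_ig_i-\theta$ are $O_p(n^{-1/2})$. If $\bar y-\bar Y$ is also $O_p(n^{-1/2})$, then $\max|\hat V_i-g_i|=o_p(1)$ and $\hat V_H=\sum\tilde d_ig_i+O_p(n^{-1})$. Condition (M1) and root-$n$ normality are then inherited from the fixed variable $g$. If instead $\bar y-\bar Y\to\Delta\ne0$ in probability, as can happen when $\pi_i$ is correlated with $y_i$, then $\hat V_H-\theta\to\Delta^2$ and (M1) fails.
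\end{ex}

\section{Conclusion}

The likelihood part of all three theorems is one deterministic inequality, obtained from the regression weights and their reflection. The sampling design enters only through a weighted mean, a weighted second moment and a maximum. Example \ref{ex3} shows that the centering of the pseudo-values is a real restriction under informative sampling, and it should be checked before the intervals are used.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem}]
The definitions of $\bar u$ and $S$ give
\[
\sum\omega_ia_i=0,\qquad \sum\omega_ia_i^2=Q,\qquad \sum\omega_ia_iu_i=-\bar u .
\]
For $|t|\le\delta$ we have $2\{t-\log(1+t)\}\le\sum_{j\ge2}|t|^j\le t^2/(1-\delta)$. Taking $t=\pm a_i$ and averaging, we obtain for either sign
\begin{equation}\label{A1}
-2\sum\omega_i\log(1\pm a_i)\le\frac{Q}{1-\delta}. \tag{A1}
\end{equation}
The weights $\omega_i(1+a_i)$ are positive, and they are feasible by the first and third identities. So the plus sign gives $D(u)\le Q/(1-\delta)$.

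Every feasible $p$ satisfies $\sum p_ia_i=Q$. Since $\log t\le t-1$,
\[
\sum\omega_i\log\frac{p_i(1-a_i)}{\omega_i}\le\sum p_i(1-a_i)-1=-Q .
\]
Hence $D(u)\ge2Q+2\sum\omega_i\log(1-a_i)$, and the minus sign in \eqref{A1} gives $D(u)\ge2Q-Q/(1-\delta)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1}--\ref{thm3}]
For Theorems \ref{thm1} and \ref{thm3}, take $u_i=\hat V_i-\theta$ and $\Gamma=S_V^2$. For Theorem \ref{thm2}, take $u_i$ and $\Gamma$ as in Section 3.2.

Let $H_i$ be the average of $h$ over the $m$-subsets of $s$ that contain $i$. These are a fraction $m/n$ of all $m$-subsets, so $nT_n=mH_i+(n-m)T_{n-1}^{(-i)}$ and
\[
|\hat V_i|=\bigl|mH_i-(m-1)T_{n-1}^{(-i)}\bigr|
\le(2m-1)\max_{i_1,\dots,i_m\in s}|h(y_{i_1},\dots,y_{i_m})| .
\]
The constants $\theta$ and $\bar X$ cancel in $u_i-\bar u$. Thus $\max\|u_i-\bar u\|=o_p(n^{1/2})$ by (C1), together with (C3) and $B=O_p(1)$ in Theorem \ref{thm2}.

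The moment condition of each theorem gives $\bar u=O_p(n^{-1/2})$, $\Gamma^{-1}=O_p(1)$ and $S=\sum\omega_iu_iu_i'-\bar u\bar u'=\Gamma+o_p(1)$. Hence $\Gamma^{-1/2}S\Gamma^{-1/2}$ tends in probability to the identity. It follows that $S$ is nonsingular with probability tending to one, that $Q=\{1+o_p(1)\}\bar u'\Gamma^{-1}\bar u$, and that
\[
\delta\le\|\bar u\|\,\|S^{-1}\|\max\|u_i-\bar u\|=O_p(n^{-1/2})\,O_p(1)\,o_p(n^{1/2})=o_p(1).
\]
Lemma \ref{lem} now yields
\begin{equation}\label{A2}
D(u)=\{1+o_p(1)\}\,\bar u'\Gamma^{-1}\bar u . \tag{A2}
\end{equation}
Multiplying by $n^*$ gives the expansions in Theorems \ref{thm1} and \ref{thm3}.

In Theorem \ref{thm2}, $D(z,\hat V-\theta)=D(u)$ because the feasible sets coincide. The subvector $z_i$ inherits the conditions on $u_i$, so \eqref{A2} also holds for $z$, with $\bar z=\sum\tilde d_iz_i$ and $\Gamma_x$. Both quadratic forms are $O_p(n^{-1})$ and $\Gamma$ is block diagonal, so
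\[
D(u)-D(z)=\bar u'\Gamma^{-1}\bar u-\bar z'\Gamma_x^{-1}\bar z+o_p(n^{-1})
=\frac{(\hat V_{GR}-\theta)^2}{S_r^2}+o_p(n^{-1}).
\]
Multiplying by $n^*=O_p(n)$ gives $\tilde r_{JEL}(\theta)=Z^2+o_p(1)$. In all three cases the chi-square limit follows from Slutsky's theorem.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{CS} Chen, J. and Sitter, R. R. (1999). A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. \emph{Statist. Sinica} 9, 385--406.

\bibitem{DS} Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.

\bibitem{DGN} Duchi, J., Glynn, P. and Namkoong, H. (2021). Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46, 946--969.

\bibitem{H60} H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.

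\bibitem{H64} H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.} 35, 1491--1523.

\bibitem{HR} Hartley, H. O. and Rao, J. N. K. (1968). A new estimation theory for sample surveys. \emph{Biometrika} 55, 547--557.

\bibitem{HMV} Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.

\bibitem{JYZ} Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. \emph{J. Amer. Statist. Assoc.} 104, 1224--1232.

\bibitem{Nam} Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

\bibitem{O88} Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.

\bibitem{O90} Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.

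\bibitem{O91} Owen, A. B. (1991). Empirical likelihood for linear models. \emph{Ann. Statist.} 19, 1725--1747.

\bibitem{PS} Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. \emph{Bernoulli} 19, 954--981.

\bibitem{SC} Shang, M. and Chen, X. (2023). Jackknife empirical likelihood with complex surveys. arXiv:2303.09737.

\bibitem{SCb} Shang, M. and Chen, X. (2023). Bayesian jackknife empirical likelihood with complex surveys. arXiv:2309.06781.

\bibitem{WR} Wu, C. and Rao, J. N. K. (2006). Pseudo-empirical likelihood ratio confidence intervals for complex surveys. \emph{Canad. J. Statist.} 34, 359--375.

\bibitem{ZRW} Zhao, P., Rao, J. N. K. and Wu, C. (2020). Empirical likelihood inference with public-use survey data. arXiv:2005.12172.

\end{thebibliography}

\end{document}
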